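# Counting Feature Relevancy: Tight Bounds and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Capdevielle and Cifuentes proved that a feature of a classifier is necessary for some input exactly when it is relevant for some input. They then scored each feature by the number of inputs for which it is necessary. We study the other count, and ask how rarely all the features of a model can be relevant. Consider a balanced Boolean model with $n$ binary features. If an input has on average $K$ necessary features, we prove that some feature is relevant for an $\exp(-O(\sqrt K))$ fraction of the inputs. For monotone models we show that the frequency of necessity is at most the square of the frequency of relevancy, and deduce that some feature is relevant for an $\Omega(\log n/\sqrt n)$ fraction of the inputs. Both bounds are tight. The corresponding bounds for necessity, due to Kahn, Kalai and Linial, are $\exp(-O(K))$ and $\Omega(\log n/n)$. We also show that the new count is #P-complete for decision trees.

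## 1 Introduction

Machine learning models take part in many decisions that have to be justified, and a justification usually points to the features that mattered. Logic-based explainability makes this precise through *sufficient reasons*, the minimal sets of features whose values force the prediction. A feature is *relevant* for a prediction if it occurs in at least one of these sets, and *necessary* if it occurs in each of them [2, 11].

Both notions refer to a single input, or *entity*. Capdevielle and Cifuentes [6] added a global notion, *usefulness*, and proved that being useful, being necessary for some entity and being relevant for some entity are equivalent. Their usefulness score counts the entities for which a feature is necessary.

Their equivalence suggests counting the entities for which the feature is relevant as well. This *relevancy score* says how often the feature can be named in an explanation, and it can be far larger than the usefulness score. In a majority vote among $n$ features, each feature is necessary for a $\Theta(1/\sqrt n)$ fraction of the entities, but relevant for more than half of them. This leads to our question: **if a model predicts both classes often, how small can its largest relevancy score be?**

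**Our contributions** We work with Boolean models over $n$ binary features, and normalize both scores as fractions of the entities. Let $K$ be the sum of the usefulness scores. The table gives the least possible value of the largest score of a balanced model.

| | Usefulness score [4, 13] | Relevancy score (this paper) |
|---|---|---|
| All models, in terms of $K$ | $\exp(-\Theta(K))$ | $\exp(-\Theta(\sqrt K))$ |
| Monotone models, in terms of $n$ | $\Theta(\log n/n)$ | $\Theta(\log n/\sqrt n)$ |

The two rows are linked by a quantitative version of the equivalence from [6]: in a monotone model, the usefulness score of each feature is at most the square of its relevancy score. For non-monotone models we determine the answer in terms of $n$ only up to a factor of $\log n$. Finally, we prove that the relevancy score of a decision tree is hard to compute, and hard to approximate within any constant factor.

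**Related work** As far as we know, the relevancy score has not been studied before. The normalized usefulness score is the *influence* of a variable. The middle column of the table is therefore the theorem of Kahn, Kalai and Linial [13], together with the tribes example of Ben-Or and Linial [4]. Since necessary features are relevant, [13] gives the lower bound $\exp(-O(K))$ for our question.

The closest problem is that of Benjamini, Schramm and Wilson [3], who ask how rarely each bit can be read by a randomized algorithm that evaluates the model. Their intersection argument gives the lower bound $\Omega(1/\sqrt n)$ for relevancy. Their $\Omega(n^{-1/3})$ bound for monotone functions does not carry over, as our upper bound shows. The recent certificate–influence inequality [5, Lemma 2.5] bounds the largest influence through the sizes of the reasons. Combined with our Theorem 9, it again gives order $1/\sqrt n$. Huang and van Bremen [12] quantify importance in another way, by fixing the entity and counting sets of features.

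Our proofs borrow several ideas. Applying the logarithmic Sobolev inequality to martingale differences is due to Falik and Samorodnitsky [7], and iterated derivatives are used to go beyond [13] in [15]. Lemma 4 is a weighted square function estimate, of a kind familiar in martingale theory. Our use of Harris' inequality follows the usual way of bounding pivotal probabilities in percolation. Our extremal model is a read-once version of the conjunction of tribes of Ajtai and Linial [1].

**Organization** Section 2 contains the definitions. Section 3 shows that fixing a limited number of features makes some feature frequently necessary. Section 4 derives the bounds on relevancy and the hardness result, and Section 5 lists what remains open.

## 2 Definitions

Let $X$ be a set of $n$ binary features. An *entity* is a map $e:X\to\{0,1\}$, and a *model* $M$ maps entities to $\{0,1\}$. We write $e_{x=c}$ for $e$ with the value of $x$ replaced by $c$, and $\mathtt{cw}(e,S)$ for the set of entities that agree with $e$ on $S\subseteq X$. Probabilities and expectations refer to a uniformly random entity unless stated otherwise.

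**Definition 1 (Reasons, relevancy and necessity).** A set $S\subseteq X$ is a *reason* for $e$ if $M$ is constant on $\mathtt{cw}(e,S)$. An inclusion-minimal reason is a *sufficient reason*. A feature is *relevant* for $e$ if it lies in some sufficient reason for $e$, and *necessary* if it lies in all of them.

We recall that $x$ is necessary for $e$ if and only if $M(e_{x=0})\ne M(e_{x=1})$ [6, Theorem 18].

**Definition 2 (Scores).** The *usefulness score* and the *relevancy score* of $x$ are
$$\mathrm{nec}(x)=\Pr[x\text{ is necessary for }e],\qquad \mathrm{rel}(x)=\Pr[x\text{ is relevant for }e].$$
For a non-constant model we put
$$\delta=\max_x \mathrm{rel}(x),\qquad K=\sum_x\mathrm{nec}(x),\qquad V=4\Pr[M=0]\Pr[M=1],\qquad \kappa=K/V .$$

A model is *balanced* if $1/4\le\Pr[M=1]\le 3/4$, in which case $3/4\le V\le1$. It is *monotone* if $M(e_{x=0})\le M(e_{x=1})$ for all $e$ and $x$. Exchanging the two values of a feature does not affect the scores, so our results on monotone models also cover models that increase in some features and decrease in the rest.

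**Example 1.** Let $M=x_1\wedge(x_2\vee x_3)$. The feature $x_2$ is necessary for the entities $100$ and $110$. It is also relevant for $111$ and $000$, through the sufficient reasons $\{x_1,x_2\}$ and $\{x_2,x_3\}$. Thus $\mathrm{nec}(x_2)=1/4$ and $\mathrm{rel}(x_2)=1/2$.

We need some standard notions about real functions $h$ of the entity [16]. Let $\chi_x(e)=2e(x)-1$ and $\|h\|^2=\mathbb E[h^2]$, and define
$$A_xh(e)=\frac{h(e_{x=1})+h(e_{x=0})}2,\qquad \partial_xh(e)=\frac{h(e_{x=1})-h(e_{x=0})}2,\qquad I(h)=\sum_x\|\partial_xh\|^2 .$$
Operators on different features commute. If $u=A_xh$ and $v=\partial_xh$, then
$$h=u+\chi_xv,\qquad A_x(h^2)=u^2+v^2,\qquad I(h)=I(u)+I(v)+\|v\|^2. \tag{1}$$

In terms of the Fourier expansion $h=\sum_S\hat h(S)\prod_{x\in S}\chi_x$ we have $I(h)=\sum_S|S|\hat h(S)^2$. Throughout, $f=2M-1$. Then $|\partial_xf|$ is the indicator that $x$ is necessary, $K=I(f)$ and $V=\sum_{S\neq\emptyset}\hat f(S)^2$. In particular $\kappa\ge1$.

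The noise operator is $T_\rho h(e)=\mathbb E[h(e')]$, where the features of $e'$ are independent and $\mathbb E[\chi_x(e')]=\rho\chi_x(e)$. It multiplies $\hat h(S)$ by $\rho^{|S|}$, and so it commutes with each $A_x$.

We say that a function $w\ge 0$ *covers* $h$ if $h$ vanishes wherever $w$ does. We use the conventions $0/0=0$ and $0\ln0=0$. For $g\ge0$ let $\mathrm{Ent}(g)=\mathbb E[g\ln g]-\mathbb E[g]\ln\mathbb E[g]$. We use three classical inequalities.

* *Logarithmic Sobolev* [8]: $\mathrm{Ent}(h^2)\le2I(h)$.
* *Gibbs*: if $\psi$ covers $g\ge 0$ and $\mathbb E[\psi]\le1$, then $\mathbb E[g\ln\psi]\le\mathrm{Ent}(g)$.
* *Harris* [10]: if $P$ is an increasing event and $N$ a decreasing one, then $\Pr[P\cap N]\le\Pr[P]\Pr[N]$.

Our main tool is a tree that branches on the decomposition (1).

**Definition 3 (Splitting tree).** A *splitting tree* is a binary tree in which each internal node $a$ has two children and a label $x_a\in X$, with no label repeated along a path from the root. We write $U_a$ for the set of features that do not label a proper ancestor of $a$, and $d(a)$ for the number of right turns on the path to $a$.

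A function $h$ induces a function $h_a$ at each node. The root receives $h$, and the left and right children of $a$ receive $A_{x_a}h_a$ and $\partial_{x_a}h_a$, respectively. For a function $w\ge0$, we write $w^a$ for the average of $w$ over all features outside $U_a$.

By (1), $\|h_a\|^2$ is the sum of $\|h_\ell\|^2$ over the leaves $\ell$ below $a$. Moreover, if $J_a$ is the set of labels at which the path to $a$ turns right, then
$$\|h_a\|^2=\sum_{S:\;S\setminus U_a=J_a}\hat h(S)^2. \tag{2}$$

## 3 Auxiliary results

We begin with two inequalities that hold in every splitting tree. The first says that, after few right turns, little of $h_a$ lies where $w^a$ is small.

**Lemma 4 (Weights along a tree).** *If $w$ covers $h$, then $w^a$ covers $h_a$ at every node $a$, and*
$$\sum_{\ell\text{ leaf}}3^{-d(\ell)}\,\mathbb E\!\left[\frac{h_\ell^2}{\sqrt{w^\ell}}\right]\le\mathbb E\!\left[\frac{h^2}{\sqrt w}\right].$$

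*Proof.* By induction it suffices to treat a single split, say on $x$. Fix the other features, and let $h_0,h_1$ and $w_0,w_1$ be the two values of $h$ and $w$. Put $u=(h_1+h_0)/2$ and $v=(h_1-h_0)/2$. If $w_0+w_1=0$ then $u=v=0$, which proves the claim about covering. Otherwise we rescale $w$ so that $w_0+w_1=2$, and we must show
$$u^2+\frac{v^2}3\le\frac12\left(\frac{h_1^2}{\sqrt{w_1}}+\frac{h_0^2}{\sqrt{w_0}}\right).$$
The left side equals $(h_1^2+h_0h_1+h_0^2)/3$. Let $\alpha=\sqrt{w_1}$ and $\beta=\sqrt{w_0}$. Write $h_1=\sqrt\alpha\,p$ and $h_0=\sqrt\beta\,q$, taking $p=0$ if $\alpha=0$ and $q=0$ if $\beta=0$. The inequality becomes
$$(3-2\alpha)p^2-2\sqrt{\alpha\beta}\,pq+(3-2\beta)q^2\ge0 .$$
Since $\alpha^2+\beta^2=2$, both diagonal coefficients are positive, and the determinant is
$$(3-2\alpha)(3-2\beta)-\alpha\beta=\tfrac32(\alpha+\beta-2)^2\ge0 .\qquad\square$$

The second inequality limits how often a right child can be concentrated on a small part of its parent.

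**Lemma 5 (Entropy along a tree).** *For each internal node $a$ let $v_a=\partial_{x_a}h_a$. Let $\psi_a$ be a function that covers $v_a$, does not depend on $x_a$, and satisfies $\mathbb E[h_a^2\psi_a]\le\|h_a\|^2$. Then*
$$\sum_{a\text{ internal}}\mathbb E[v_a^2\ln\psi_a]\le2I(h).$$

*Proof.* Let $\Delta(g)=2I(g)-\mathrm{Ent}(g^2)$, so that $0\le\Delta(g)\le2I(g)$. Fix an internal node $a$, and write $g=h_a$, $u=A_{x_a}g$, $v=v_a$ and $\psi=\psi_a$. We claim that
$$\Delta(g)\ge\Delta(u)+\Delta(v)+\mathbb E[v^2\ln\psi]. \tag{3}$$

This is trivial if $g=0$. Otherwise let $\varphi=(u^2+v^2)/\|g\|^2$. Then $\mathbb E[\varphi]=1$. As $\psi$ does not depend on $x_a$, we also have $\mathbb E[\varphi\psi]=\mathbb E[g^2\psi]/\|g\|^2\le1$. Two applications of Gibbs' inequality give
$$\mathrm{Ent}(u^2)+\mathrm{Ent}(v^2)\ge\mathbb E[u^2\ln\varphi]+\mathbb E[v^2\ln(\varphi\psi)]=\mathrm{Ent}(u^2+v^2)+\mathbb E[v^2\ln\psi].$$
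Next, apply the logarithmic Sobolev inequality in the single feature $x_a$, and average over the other features. This gives
$$\mathrm{Ent}(g^2)-\mathrm{Ent}(u^2+v^2)\le2\|v\|^2 .$$
These two inequalities and the last identity of (1) prove (3).

Summing (3) over the internal nodes bounds the sum in the statement by $\Delta(h)-\sum_{\ell\text{ leaf}}\Delta(h_\ell)\le2I(h)$. $\square$

We will apply both lemmas to a smoothed version of the model.

**Lemma 6 (Smoothing).** *Let $M$ be non-constant, $\rho=\sqrt{1-1/(2\kappa)}$ and $F=T_\rho f-\mathbb E[f]$. Then:*

1. *$\|F\|^2\ge V/2$, $I(F)\le K$, and $|\partial_xF|\le T_\rho|\partial_xf|\le1$ for every $x$.*
2. *There are functions $\pi_x\ge0$ with $\sum_x\pi_x\le1$ such that $\pi_x$ covers $\partial_xF$, $\pi_x$ does not depend on $x$, and*
$$\sum_x\mathbb E\!\left[\frac{(\partial_xF)^2}{\sqrt{\pi_x}}\right]\le3K\sqrt\kappa .$$

*Proof.* Since $\rho^{2|S|}\ge1-|S|/(2\kappa)$, we have $\|F\|^2\ge V-K/(2\kappa)=V/2$. The rest of the first item follows from the Fourier expansion and from $\partial_xF=\rho\,T_\rho\partial_xf$.

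For the second item we first bound the gradient of $F$. Fix $e$, and let $e'$ be as in the definition of $T_\rho$. The random variables $\xi_x=(\chi_x(e')-\rho\chi_x(e))/\sqrt{1-\rho^2}$ are orthonormal. By (1),
$$\mathbb E[f(e')\xi_x]=\sqrt{1-\rho^2}\;T_\rho\partial_xf(e).$$
As $f^2=1$, Bessel's inequality yields $\sum_x(\partial_xF(e))^2\le1/(1-\rho^2)=2\kappa$.

Now let $\sigma=\sum_x|\partial_xF|$, so that $\mathbb E[\sigma]\le K$, and define
$$\pi_x(e)=\frac{|\partial_xF(e)|}{\sigma(e_{x=0})+\sigma(e_{x=1})}.$$
This function covers $\partial_xF$ and does not depend on $x$. Its denominator is at least $\sigma(e)$, so $\sum_x\pi_x\le1$. Using $\sqrt{s+t}\le\sqrt s+\sqrt t$ and then Cauchy–Schwarz,
$$\sum_x\mathbb E\!\left[\frac{(\partial_xF)^2}{\sqrt{\pi_x}}\right]\le2\,\mathbb E\Big[\sqrt\sigma\sum_x|\partial_xF|^{3/2}\Big]\le2\,\mathbb E\Big[\sigma\Big(\sum_x(\partial_xF)^2\Big)^{1/2}\Big]\le2K\sqrt{2\kappa}\le 3K\sqrt\kappa.\qquad\square$$

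We now combine the three lemmas. We split $F$ until few features remain, choosing the labels so that a right turn uses about $\sqrt\kappa$ units of entropy. After normalization Lemma 5 allows about $\kappa$ units, so there are typically $O(\sqrt\kappa)$ right turns. Lemma 4 loses only a constant factor at each of them.

**Proposition 7.** *Let $M$ be non-constant, $k=\lceil2\sqrt\kappa\rceil$ and $m=9^k\kappa\exp(16\kappa/k)$. There are a feature $x$, a set $U$ of at most $m$ features and an entity $z$ such that $x$ is necessary for at least a $9^{-k}/(2\kappa^2)$ fraction of $\mathtt{cw}(z,U)$.*

*Proof.* Take $F$ and $\pi_x$ from Lemma 6. We grow a splitting tree from the root, making $a$ a leaf if $d(a)=k$ or $|U_a|\le m$. At any other node we have $|U_a|>m$ and $\sum_{x\in U_a}\pi_x^a\le1$. We can therefore choose a label $x_a\in U_a$ such that $p_a=\pi_{x_a}^a$ satisfies
$$\mathbb E[F_a^2\,p_a]\le\|F_a\|^2/m. \tag{4}$$
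The construction ends because $|U_a|$ decreases along each path. Note that $p_a$ does not depend on $x_a$. Let $v_a=\partial_{x_a}F_a$.

*Step 1: little of $v_a$ lies where $p_a$ is small.* Fix a feature $x$, and prune the tree so that the nodes labeled $x$ become leaves. At each such node $(\partial_xF)_a=v_a$ and $d(a)\le k-1$. Lemma 4, applied in the pruned tree to $\partial_xF$ and $\pi_x$, shows that $p_a$ covers $v_a$ and that
$$\sum_{a:\,x_a=x}\mathbb E\!\left[\frac{v_a^2}{\sqrt{p_a}}\right]\le3^{k-1}\,\mathbb E\!\left[\frac{(\partial_xF)^2}{\sqrt{\pi_x}}\right].$$
Put $\Lambda=9^k\kappa$. Summing over $x$ and using Lemma 6,
$$\sum_{a\text{ internal}}\mathbb E\!\left[\frac{v_a^2}{\sqrt{\Lambda p_a}}\right]\le K. \tag{5}$$

*Step 2: the leaves with $k$ right turns carry at most half of $\|F\|^2$.* By (4), Lemma 5 applies to $F$ with $\psi_a=mp_a$. Since $\ln t\ge-2/\sqrt t$ for $t>0$, wherever $p_a>0$ we have
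$$\ln\psi_a=\frac{16\kappa}k+\ln(\Lambda p_a)\ge\frac{16\kappa}k-\frac2{\sqrt{\Lambda p_a}} .$$
Lemma 5 and (5) then give $(16\kappa/k)\sum_a\|v_a\|^2\le 2I(F)+2K\le4K$. As $v_a$ is the function at the right child of $a$,
$$\sum_{\ell\text{ leaf}}d(\ell)\|F_\ell\|^2=\sum_{a\text{ internal}}\|v_a\|^2\le\frac{kV}4 .$$
Hence the leaves with $d(\ell)=k$ contribute at most $V/4$ to $\|F\|^2\ge V/2$. Let $\mathcal L$ be the set of the other leaves. Each $\ell\in\mathcal L$ has $d(\ell)\le k-1$ and $|U_\ell|\le m$, and
$$\sum_{\ell\in\mathcal L}\|F_\ell\|^2\ge V/4. \tag{6}$$

*Step 3: the leaves in $\mathcal L$ force a frequently necessary feature.* Let $\eta$ be the largest fraction of $\mathtt{cw}(z,U)$ on which $x$ is necessary, over all $x$, all $z$ and all $U$ with $|U|\le m$. Fix $x$, and let $G_x=\chi_x\partial_xF$ and $w=|\partial_xF|$. For $\ell\in\mathcal L$,
$$w^\ell\le\big(T_\rho|\partial_xf|\big)^\ell=T_\rho\big(|\partial_xf|^\ell\big)\le\eta .$$
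Lemma 4, applied to $G_x$ and $w$, now gives
$$\sum_{\ell\in\mathcal L}\|(G_x)_\ell\|^2\le3^{k-1}\sqrt\eta\;\mathbb E\big[|\partial_xF|^{3/2}\big]\le3^{k-1}\sqrt\eta\;\mathrm{nec}(x).$$
The Fourier expansion of $G_x$ consists of the terms of $F$ with $x\in S$, and $\hat F(\emptyset)=0$. So (2) implies $\|F_\ell\|^2\le\sum_x\|(G_x)_\ell\|^2$. Summing over $x$ and using (6), we get $V/4\le3^{k-1}\sqrt\eta\,K$. Therefore $\eta\ge9^{1-k}/(16\kappa^2)\ge9^{-k}/(2\kappa^2)$. $\square$

## 4 Main results

### 4.1 Arbitrary models

**Theorem 8 (A frequently relevant feature).** *Every non-constant model satisfies*
$$\delta\ge\exp\big(-23\sqrt{K/V}\big).$$
*Moreover, however we choose one reason $S(e)$ for each entity $e$, some feature belongs to $S(e)$ for at least this fraction of the entities.*

*Proof.* The first claim follows from the second by choosing sufficient reasons. Take $k,m,x,U,z$ from Proposition 7. Given $e$, let $\tilde e$ agree with $z$ on $U$ and with $e$ elsewhere. Then $\tilde e$ is uniform on $\mathtt{cw}(z,U)$.

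If $S(e)$ is disjoint from $U\cup\{x\}$, then $\tilde e_{x=0}$ and $\tilde e_{x=1}$ both lie in $\mathtt{cw}(e,S(e))$, so $x$ is not necessary for $\tilde e$. Hence $S(e)$ meets $U\cup\{x\}$ with probability at least $9^{-k}/(2\kappa^2)$. This set has at most $2m$ features, so one of them lies in $S(e)$ with probability at least
$$\frac{9^{-k}}{4m\kappa^2}=\exp\Big(-k\ln81-\frac{16\kappa}k-\ln(4\kappa^3)\Big).$$
Finally, $k\ln81\le8.8\sqrt\kappa+4.4$, $16\kappa/k\le8\sqrt\kappa$ and $\ln(4\kappa^3)\le1.4+6(\sqrt\kappa-1)$. These add up to less than $23\sqrt\kappa$. $\square$

The theorem extends to models with more than two classes, with $V$ replaced by the probability $\gamma$ that two independent entities receive different classes. Indeed, mapping the classes to $\{0,1\}$ at random gives $V=\gamma$ on average, so some such map gives $V\ge\gamma$. The map does not increase $K$, and every reason remains a reason.

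### 4.2 Monotone models

Let $M$ be monotone and non-constant. A *minterm* is a minimal set of features that forces the prediction $1$ when they all have value $1$. A *maxterm* is defined in the same way with $0$. The model is *read-once* if it has an $\{\wedge,\vee\}$-formula in which no feature occurs twice.

Every minterm meets every maxterm. A theorem of Gurvich [9] (see also [14]) states that $M$ is read-once if and only if all these intersections have exactly one element.

Write $\mathrm{rel}_c(x)=\Pr[M(e)=c\text{ and }x\text{ is relevant for }e]$, so that $\mathrm{rel}=\mathrm{rel}_0+\mathrm{rel}_1$.

**Theorem 9 (Usefulness versus relevancy).** *Every feature $x$ of a non-constant monotone model satisfies*
$$\mathrm{nec}(x)\le4\,\mathrm{rel}_0(x)\,\mathrm{rel}_1(x)\le\mathrm{rel}(x)^2 .$$
*The first inequality is an equality for all features if and only if the model is read-once.*

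*Proof.* Suppose $M(e)=1$. A set $S$ is a reason for $e$ exactly when the least entity of $\mathtt{cw}(e,S)$ is accepted. So the sufficient reasons for $e$ are the minterms on which $e$ equals $1$. Dually, if $M(e)=0$ they are the maxterms on which $e$ equals $0$.

Let $P_x$ be the event that $e$ equals $1$ on $S\setminus\{x\}$ for some minterm $S\ni x$. Let $N_x$ be the event that $e$ equals $0$ on $S\setminus\{x\}$ for some maxterm $S\ni x$. Neither event depends on $e(x)$, so
$$\mathrm{rel}_1(x)=\tfrac12\Pr[P_x],\qquad\mathrm{rel}_0(x)=\tfrac12\Pr[N_x]. \tag{7}$$

If $e\in P_x\cap N_x$, then $M(e_{x=1})=1$ and $M(e_{x=0})=0$, so $x$ is necessary for $e$. Conversely, if $x$ is necessary for $e$, then it lies in the sufficient reasons of both the accepted entity $e_{x=1}$ and the rejected entity $e_{x=0}$. Thus $\mathrm{nec}(x)=\Pr[P_x\cap N_x]$. Since $P_x$ is increasing and $N_x$ is decreasing, Harris' inequality gives the first bound. The second is the inequality of arithmetic and geometric means.

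We turn to equality. If $P_x$ and $N_x$ depend on disjoint sets of features, they are independent and equality holds. Suppose instead that both depend on $y$, and let $p_c$ and $q_c$ be their probabilities given $e(y)=c$. Then $p_0<p_1$ and $q_0>q_1$. Applying Harris' inequality for each value of $e(y)$,
$$\Pr[P_x\cap N_x]\le\tfrac12(p_0q_0+p_1q_1)<\Pr[P_x]\Pr[N_x].$$

The sets $S\setminus\{x\}$ defining $P_x$ form an antichain. So $P_x$ depends on $y\neq x$ exactly when some minterm contains both $x$ and $y$, and likewise for $N_x$ and maxterms. Equality therefore holds for all $x$ if and only if no minterm shares two features with a maxterm. By Gurvich's theorem, this means that $M$ is read-once. $\square$

Monotonicity cannot be dropped.

**Example 2.** Let $X=Y\cup\{x\}$. Let $M(e)$ be $e(x)$ if $e$ has at least $t$ ones on $Y$, and the parity of its number of ones on $Y$ otherwise. Then $x$ is necessary exactly in the first case. If $e$ has at most $t-2$ ones on $Y$, all features of $Y$ are necessary and $Y$ is the only sufficient reason. Hence $\mathrm{rel}(x)\le\mathrm{nec}(x)+O(1/\sqrt n)$, and we can choose $t$ so that both scores are close to $1/2$.

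For balanced monotone models, Theorem 9 and [13] give $\delta=\Omega(\sqrt{\log n/n})$. Theorem 8 supplies the missing factor.

**Theorem 10.** *Every non-constant monotone model with $n$ features satisfies*
$$\delta\ge\frac{\sqrt V}{92}\cdot\frac{\ln n}{\sqrt n}.$$

*Proof.* By Theorem 9, $K\le n\delta^2$. Theorem 8 then gives $\ln(1/\delta)\le23\,\delta\sqrt{n/V}$. If $\delta\le n^{-1/4}$, the left side is at least $(\ln n)/4$ and the claim follows. Otherwise $\delta>n^{-1/4}\ge\ln n/(4\sqrt n)$, which suffices because $V\le1$. $\square$

### 4.3 Tightness

A single family of models matches both lower bounds.

**Proposition 11.** *For every integer $r\ge2$ there is a balanced monotone model $M_r$ with at most $r^24^r$ features such that $\delta\le2^{1-r}$ and $K\le4r^2$.*

*Proof.* Let $p=2^{-r}$, and let $b$ be the least integer for which $q=(1-p)^b$ is at most $p$. Then $q>p(1-p)$. Also $b\le r2^r$, because $(1-p)^{r/p}\le\exp(-r)\le p$. Using distinct features $x_{ijl}$, define
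$$M_r=\bigwedge_{i=1}^{2^r}\ \bigvee_{j=1}^{b}\ \bigwedge_{l=1}^{r}x_{ijl}.$$
There are $2^rbr\le r^24^r$ features. We call the inner conjunctions *terms* and the disjunctions *blocks*.

Each block is false with probability $q$, so $\Pr[M_r=1]=(1-q)^{1/p}$. This is at least $(1-p)^{1/p}\ge1/4$ and at most $\exp(-(1-p))<1/2$. Hence $M_r$ is balanced.

A minterm consists of one term from each block. A maxterm consists of one feature from each term of a single block. Therefore $P_x$ requires the other $r-1$ features in the term of $x$ to equal $1$, which gives $\Pr[P_x]\le2p$. Similarly, $N_x$ requires the other $b-1$ terms in the block of $x$ to be false, which gives $\Pr[N_x]\le q/(1-p)\le2p$.

By (7), $\mathrm{rel}(x)\le2p$ for every $x$. By Theorem 9, $K\le r^24^r(2p)^2=4r^2$. $\square$

**Corollary 12 (How rarely features can be relevant).**

1. *For $K_0\ge16$, the infimum of $\delta$ over the balanced models with $K\le K_0$ lies between $\exp(-27\sqrt{K_0})$ and $4\cdot2^{-\sqrt{K_0}/2}$.*
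2. *For $n\ge64$, the minimum of $\delta$ over the balanced monotone models with $n$ features lies between $\ln n/(107\sqrt n)$ and $3\ln n/\sqrt n$.*

*Proof.* The lower bounds are Theorems 8 and 10 with $V\ge3/4$. For the first upper bound take $M_r$ with $r=\lfloor\sqrt{K_0}/2\rfloor$.

For the second, take the largest $r$ with $r^24^r\le n$, and pad $M_r$ with unused features. We have $r\ge2$, so $4^{r+1}\le n$. Maximality gives $(r+1)2^{r+1}>\sqrt n$. Hence
$$2^{1-r}<\frac{4(r+1)}{\sqrt n}\le\frac{2\log_2n}{\sqrt n}\le\frac{3\ln n}{\sqrt n}.\qquad\square$$

Unlike Theorem 8, Theorem 10 depends on taking *all* the sufficient reasons of each entity. The features of $M_r$ are symmetric, and each of its sufficient reasons has at most $r2^r$ of them. A uniformly chosen sufficient reason of a random entity therefore contains a given feature with probability at most $1/b$. Since $b=\Theta(r2^r)$, this is $O(1/\sqrt n)$.

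For non-monotone models, our lower bound in terms of $n$ is only the one given by the argument of [3]. Two independent entities receive different predictions with probability $V/2$, and in that case their sufficient reasons intersect. So $\sum_x\mathrm{rel}(x)^2\ge V/2$, and $\delta\ge\sqrt{V/(2n)}$.

### 4.4 Computing the score

The usefulness score of a decision tree with binary features can be computed in quadratic time [6, Corollary 25]. The corresponding problem for relevancy is the following.

> **Problem:** #RELEVANT
>
> **Input:** A Boolean decision tree $T$ over binary features $X$, and a feature $x\in X$.
>
> **Output:** The number of entities for which $x$ is relevant.

As in [6, 12], we obtain hardness by encoding a graph in a tree.

**Proposition 13.** *#RELEVANT is #P-complete, and NP-hard to approximate within any constant factor. This holds even when $x$ is necessary for only two entities.*

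*Proof.* Membership holds because relevancy is decidable in polynomial time [6, Theorem 15]. We reduce from counting the independent sets of a graph, which is #P-complete and NP-hard to approximate within any constant factor (see [17]).

Given a graph with vertex set $Y$, let $X=Y\cup\{x\}$. Write an entity as $(Z,c)$, where $Z\subseteq Y$ is its set of ones on $Y$ and $c$ is its value on $x$. Let $T$ reject $(\emptyset,0)$, as well as $(Z,0)$ and $(Z,1)$ for each edge $Z$, and accept everything else. A tree for an explicit list of rejected entities can be built in polynomial time [6, Lemma 8]. The feature $x$ is necessary exactly for $(\emptyset,0)$ and $(\emptyset,1)$.

Observe that $x$ is relevant for $e=(Z,c)$ if and only if there is a reason $S$ such that $S\setminus\{x\}$ is not a reason. Given such an $S$, the set $\mathtt{cw}(e,S)$ contains an entity for which $x$ is necessary, and this entity must be $(\emptyset,c)$. Hence $S\cap Z=\emptyset$, and all entities $(Z',c)$ with $Z'\subseteq Z$ receive the same prediction. If $c=1$, this means that $Z$ is independent. If $c=0$, it means that $Z=\emptyset$, since singletons are accepted.

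Conversely, if $Z$ is independent, then $X\setminus Z$ is a reason for $(Z,1)$ and stops being one when $x$ is removed. So the entities for which $x$ is relevant are $(\emptyset,0)$ and the pairs $(Z,1)$ with $Z$ independent. Their number exceeds the number of independent sets by one. $\square$

## 5 Conclusions

Necessity and relevancy single out the same features of a model, but they occur with very different frequencies. We showed that the least possible value of the largest relevancy score of a balanced model is $\exp(-\Theta(\sqrt K))$, and that it is $\Theta(\log n/\sqrt n)$ among monotone models (Corollary 12). For monotone models the two scores obey a quadratic inequality, and equality in its refined form characterizes the read-once formulas (Theorem 9). For decision trees the usefulness score is tractable while the relevancy score is #P-complete (Proposition 13).

Two questions remain open. For balanced models that are not monotone, the answer in terms of $n$ lies between $\Omega(1/\sqrt n)$ and $O(\log n/\sqrt n)$. We conjecture that the upper bound is tight, although Example 2 shows that a proof cannot go through Theorem 9. We have also treated only binary features, and the optimal bounds for larger categorical domains remain to be found.

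## References

[1] M. Ajtai and N. Linial. The influence of large coalitions. *Combinatorica* 13, 1993.

[2] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez and P. Marquis. On the explanatory power of decision trees. Preprint, 2021.

[3] I. Benjamini, O. Schramm and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005.

[4] M. Ben-Or and N. Linial. Collective coin flipping. In *Randomness and Computation*, 1989.

[5] G. Blanc, J. Docter, C. Strassle and L.-Y. Tan. Proof of the Aaronson–Ambainis conjecture: an exposition. arXiv:2611.11626, 2026.

[6] T. Capdevielle and S. Cifuentes. Feature relevancy, necessity and usefulness: complexity and algorithms. arXiv:2505.09640, 2025.

[7] D. Falik and A. Samorodnitsky. Edge-isoperimetric inequalities and influences. *Combinatorics, Probability and Computing* 16, 2007.

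[8] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97, 1975.

[9] V. Gurvich. On repetition-free Boolean functions. *Uspekhi Matematicheskikh Nauk* 32, 1977.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56, 1960.

[11] X. Huang, M. C. Cooper, A. Morgado, J. Planes and J. Marques-Silva. Feature necessity & relevancy in ML classifier explanations. *TACAS*, 2023.

[12] X. Huang and T. van Bremen. Quantifying feature criticality in decision trees: complexity and algorithms. arXiv:2612.12674, 2026.

[13] J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. *FOCS*, 1988.

[14] M. Karchmer, N. Linial, I. Newman, M. Saks and A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Mathematics* 114, 1993.

[15] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer and M. Safra. Towards a proof of the Fourier–entropy conjecture? *Geometric and Functional Analysis* 30, 2020.

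[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] D. Roth. On the hardness of approximate reasoning. *Artificial Intelligence* 82, 1996.
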